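\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
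\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bal}{{\boldsymbol{\alpha}}}
\newcommand{\bgam}{\overline{\boldsymbol{\gamma}}}

\title{A short proof of the identifiability of cell proliferation\\ and phenotypic switching rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many cancer cell populations consist of several phenotypes that divide, die and turn into one another at different rates.
Gunnarsson, Foo and Leder showed how such rates are determined by the early behavior of a sorted subpopulation, and how the answer depends on whether cell numbers or cell fractions are recorded.
We give a shorter and more elementary proof of their result, for any number of phenotypes and with no added assumptions.
The statements about mean fractions are read off from one differential equation, and the statements about covariances are read off from the first event in the life of a single cell.
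The proof needs no generating functions or Lyapunov equations, and no linear system has to be solved.
We also recover the accompanying covariance formula and central limit theorems.
Finally, we show that the parameters left out of the original analysis of cell fraction data are structurally identifiable as well.
\end{abstract}

\section{Introduction}

Cancer cells with the same genome can occupy different phenotypic states and move between them.
A common way to study this is to isolate one phenotype, grow it in culture, and record how the other phenotypes reappear \cite{gupta}.
Division, death and switching all contribute to the outcome.
Before fitting a model to such an experiment, one would therefore like to know which rates could be recovered from perfect observations.
This is the question of \emph{structural identifiability}.

Gunnarsson, Foo and Leder \cite{GFL} studied the question for a multitype branching process.
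Their main theoretical result consists of Propositions 1 and 2 of that paper.
For cell numbers, the initial slopes of the means and covariances determine every rate.
For cell fractions, the initial slopes determine only the switching rates.
Differences between net birth rates then follow from the initial curvatures of the means, or from the equilibrium proportions.

The purpose of this work is to prove that result from two simple observations.
The first is that the mean fractions obey an equation in which $\lambda_k$, the net birth rate of type $k$, appears multiplied by the fraction of type $k$.
The second is that over a short time, a single cell is unlikely to give rise to more than one event.
In a pure population, a division or a death leaves the fractions unchanged, so only switching contributes to their covariance at first order.

Section \ref{sec:review} describes the original argument and the sources of our tools.
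Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the results, and Section \ref{sec:discussion} discusses their scope.
The complete proof of the main result is in Appendices \ref{app:short}--\ref{app:frac}.
Appendices \ref{app:CLT} and \ref{app:rest} treat the central limit theorems and an extension, and the main proof uses neither of them.

\section{Review of prior identifiability arguments} \label{sec:review}

In a deterministic model with two types, Li and Thirumalai \cite{LT} extracted transition rates from the initial slopes of the cell fractions, and a difference of division rates from the equilibrium proportions.
Gunnarsson, Foo and Leder \cite{GFL} built on these ideas to treat a stochastic model with $K$ types, including its second moments.
We are not aware of a proof of their result other than the original one.

That proof rests on three calculations \cite[Appendices C--E]{GFL}.
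For the covariances, the forward equation for the probability generating function is differentiated twice.
This gives a Lyapunov equation for the factorial moments, which are then converted to covariances.
For the curvatures of the mean fractions, a quotient of matrix exponentials is differentiated twice, and the resulting five terms are reduced through auxiliary matrix identities.
For the equilibrium proportions, the limit of the first derivative is computed in two ways, which leads to a singular linear system for the net birth rates.
We replace the first calculation by Lemma \ref{lem:one} and the other two by equation \eqref{eq:rep}.

Both tools are classical, and our contribution is to base the identifiability proof on them.
Equation \eqref{eq:rep} is the mutation--selection equation of population genetics \cite{CK}.
Jiang, Wang and Zhou \cite{JWZ} used an equivalent system to study phenotypic equilibrium.
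Lemma \ref{lem:one} is an instance of the rule that the infinitesimal covariance of a jump process is the rate-weighted sum of its squared jumps, see e.g.~\cite[Chapter 11]{EK}.
We prove both below.

The central limit theorem for cell fractions goes back to Yakovlev and Yanev \cite{YY}, and it was extended to mixed starting populations in \cite{GFL}.
Our extension in Section \ref{sec:rest} is related to work of Wang et al.~\cite{WCHZ}, who use approximate moment equations to express the population size in terms of the model rates and the mean and variance of a cell fraction.
Here, the rates themselves are the unknowns.

\section{Models and methods} \label{sec:model}

We follow the notation of \cite{GFL}.
Vectors are rows unless stated otherwise, $\be_j$ is the $j$-th unit vector, and $\one$ is the vector of ones.
A dot denotes a time derivative, taken from the right at $t=0$.

\subsection{Multitype branching process model}

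\subsubsection{Model definition and model parameters}

There are $K\ge2$ types, and cells behave independently.
A type-$j$ cell is replaced by two type-$j$ cells at rate $b_j\ge0$, by nothing at rate $d_j\ge0$, and by one type-$k$ cell at rate $\nu_{jk}\ge0$ for $k\ne j$.
We assume \emph{irreducibility}: any type can be reached from any other through switches of positive rate.

The net birth rates are $\lambda_j:=b_j-d_j$.
We write $\mathbf b,\mathbf d,\blam$ for the vectors of rates, and $\blam^{[-1]}:=\blam-\lambda_1\one$ for the net birth rate differences.
Let $\bV$ be the matrix with off-diagonal entries $\nu_{jk}$ and zero row sums, and set
\[
\bA:=\bV+\diag(\blam),\qquad\text{so that}\qquad \bA\one^T=\blam^T.
\]

\subsubsection{Random processes and their moments}

Let $\bZ^{(j)}(t)$ count the cells of each type at time $t$, starting from one type-$j$ cell.
Its mean $\bmm^{(j)}(t)$ and covariance matrix $\bSig^{(j)}(t)$ are finite, and
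\begin{equation}\label{eq:mean}
\bmm^{(j)}(t)=\be_j\bM(t),\qquad \bM(t):=\exp(t\bA),
\end{equation}
see \cite[Section V.7]{AN}.
Omitting the superscript $(j)$ and the argument $t$, we define
\begin{equation}\label{eq:defs}
u:=\bmm\one^T>0,\qquad \bp:=\bmm/u,\qquad \bQ:=\bI-\one^T\bp,\qquad \bS:=u^{-2}\,\bQ^T\bSig\,\bQ .
\end{equation}

\subsubsection{Long-run behavior}

By Perron--Frobenius theory \cite[Section V.7]{AN}, the limit
\begin{equation}\label{eq:equil}
\bgam:=\lim_{t\to\infty}\bp^{(j)}(t)
\end{equation}
exists, has positive entries, and is the same for every $j$.
Its entries are the \emph{equilibrium proportions}.
These textbook facts about moments and their limits are also the starting point of \cite{GFL}.

\subsection{Cell number data and cell fraction data}

Suppose an experiment starts with a large, known number $N$ of type-$j$ cells.
The cell numbers at time $t$ are then approximately normal with mean $N\bmm^{(j)}(t)$ and covariance $N\bSig^{(j)}(t)$.
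The cell fractions are approximately normal with mean $\bp^{(j)}(t)$ and covariance $N^{-1}\bS^{(j)}(t)$ (Appendix \ref{app:CLT}).
We thus regard $\bmm^{(j)}$ and $\bSig^{(j)}$ as observable from cell number data, and $\bp^{(j)}$ and $\bS^{(j)}$ as observable from cell fraction data.

\section{Results} \label{sec:results}

\subsection{Structural identifiability analysis}

The next two propositions are those of \cite{GFL}, with the same numbering.

\subsubsection{Cell number data}

For cell numbers, initial slopes are enough to recover all parameters.

\begin{proposition}\label{prop:num}
Let $j\in\{1,\dots,K\}$.
\begin{enumerate}[(1)]
\item The slope $\dot\bmm^{(j)}(0)$ determines $\lambda_j$ and all $\nu_{jk}$, $k\ne j$.
\item Given these rates, the entry $\dot\Sigma^{(j)}_{jj}(0)$ determines $b_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix \ref{app:num}.
\end{proof}

\subsubsection{Cell fraction data}

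For cell fractions, initial slopes reveal the switching rates and nothing else.

\begin{proposition}\label{prop:frac}
\leavevmode
\begin{enumerate}[(1)]
\item For each $j$, the slope $\dot\bp^{(j)}(0)$ determines all $\nu_{jk}$, $k\ne j$.
\item Given all switching rates, $\blam^{[-1]}$ is determined by (i) the curvatures $\ddot\bp^{(j)}(0)$, $j=1,\dots,K$, and also by (ii) the equilibrium proportions $\bgam$.
\item For each $j$, the slope $\dot\bS^{(j)}(0)$ is a function of the rates $\nu_{jk}$, $k\ne j$, alone.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix \ref{app:frac}.
\end{proof}

\subsubsection{Comparison}

The proofs give the explicit identities in Table \ref{tab}.
In the curvature of a mean fraction, the difference $\lambda_k-\lambda_j$ is multiplied by $\nu_{jk}$.
The reason is that type-$k$ cells must first be produced by switching before their growth can affect the fractions.

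\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}
\hline
Data & Identity ($k\ne j$) & Parameters\\
\hline
Numbers & $\dot m^{(j)}_k(0)=\nu_{jk}$, \quad $\dot\bmm^{(j)}(0)\one^T=\lambda_j$ & $\nu_{jk}$, $\lambda_j$\\
 & $\dot\Sigma^{(j)}_{jj}(0)=2b_j-\lambda_j+\sum_{i\ne j}\nu_{ji}$ & $b_j$\\
\hline
Fractions & $\dot p^{(j)}_k(0)=-\dot S^{(j)}_{jk}(0)=\nu_{jk}$ & $\nu_{jk}$\\
 & $\ddot p^{(j)}_k(0)=(\bV^2)_{jk}+\nu_{jk}(\lambda_k-\lambda_j)$ & $\blam^{[-1]}$\\
 & $(\bgam\bV)_j/\overline\gamma_j-(\bgam\bV)_k/\overline\gamma_k=\lambda_k-\lambda_j$ & $\blam^{[-1]}$\\
\hline
\end{tabular}
\caption{The identities behind Propositions \ref{prop:num} and \ref{prop:frac}.}
\label{tab}
\end{table}

\subsection{The remaining parameters for cell fraction data} \label{sec:rest}

The analysis in \cite{GFL} does not decide whether $\lambda_1$ and $\mathbf b$ are structurally identifiable from cell fractions.
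The following extension shows that they are.

\begin{proposition}\label{prop:rest}
\leavevmode
\begin{enumerate}[(1)]
\item Given all switching rates and $\blam^{[-1]}$, the curvatures $\ddot\bS^{(j)}(0)$, $j=1,\dots,K$, determine the death rates $\mathbf d$.
\item For any $\varepsilon>0$, the functions $\bp^{(j)}$ and $\bS^{(j)}$ on $[0,\varepsilon)$, $j=1,\dots,K$, determine all birth, death and switching rates.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix \ref{app:rest}.
\end{proof}

\section{Discussion} \label{sec:discussion}

We have derived the identifiability result of \cite{GFL} from the equation for the mean fractions and an expansion in the number of events.
The argument also shows why the two kinds of data differ.
In a pure type-$j$ population, births and deaths move the vector of cell numbers in the direction $\be_j$, and normalization discards exactly this direction.

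Irreducibility enters the main proof only in part (2) of Proposition \ref{prop:frac}.
The first four rows of Table \ref{tab} hold for any switching rates, so they also cover the reducible model in \cite[Appendix B]{GFL}.
For part (2)(i), it is enough that the switching graph is connected when directions are ignored.

All of these statements concern exact moments.
In particular, Proposition \ref{prop:rest} uses a covariance of order $1/N$, and its second part uses analytic continuation.
It gives no guarantee for noisy data, and it is compatible with the finding of \cite{GFL} that $\lambda_1$ and $\mathbf b$ are estimated poorly from simulated cell fractions.

\appendix

\section{Short-time behavior} \label{app:short}

Weighting the squared jumps of a type-$j$ cell by their rates, we define
\[
\bH_j:=\sum_{k\ne j}\nu_{jk}(\be_k-\be_j)^T(\be_k-\be_j),\qquad
\bG_j:=(b_j+d_j)\,\be_j^T\be_j+\bH_j .
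\]

\begin{lemma}\label{lem:one}
If $f$ is a polynomial, possibly matrix-valued, with $f(\be_j)=0$, then as $t\downarrow0$,
\[
\E f\big(\bZ^{(j)}(t)\big)=t\Big(b_jf(2\be_j)+d_jf(\zero)+\sum_{k\ne j}\nu_{jk}f(\be_k)\Big)+O(t^2).
\]
In particular, $\bSig^{(j)}(t)=t\,\bG_j+O(t^2)$.
\end{lemma}

\begin{proof}
Let $c$ be the largest total event rate of a single cell.
At most $n$ cells are alive before the $n$-th event, so the joint density of the first $n$ event times is at most $c^nn!$.
The region $0<t_1<\dots<t_n\le t$ has volume $t^n/n!$.
Hence $n$ or more events occur by time $t$ with probability at most $(ct)^n$.

After $n$ events, $f$ is $O(n^r)$, where $r$ is its degree.
Histories with two or more events therefore contribute $O\big(\sum_{n\ge2}n^r(ct)^n\big)=O(t^2)$, and the history with no event contributes zero.
An event of rate $\rho$ for the initial cell comes first and occurs by time $t$ with probability $\rho t+O(t^2)$.
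Excluding a second event changes this by $O(t^2)$, which proves the expansion.

Finally, take $f(\bz)=(\bz-\be_j)^T(\bz-\be_j)$.
Then $\bSig^{(j)}(t)=\E f(\bZ^{(j)}(t))-f(\bmm^{(j)}(t))$, and the last term is $O(t^2)$ by \eqref{eq:mean}.
\end{proof}

\section{Proof of Proposition \ref{prop:num}} \label{app:num}

\begin{proof}
(1) By \eqref{eq:mean}, $\dot\bmm^{(j)}(0)=\be_j\bA$.
The $k$-th entry of this vector is $\nu_{jk}$ for $k\ne j$, and its entries sum to $\lambda_j$.

(2) By Lemma \ref{lem:one}, $\dot\Sigma^{(j)}_{jj}(0)=b_j+d_j+\sum_{k\ne j}\nu_{jk}=2b_j-\lambda_j+\sum_{k\ne j}\nu_{jk}$.
\end{proof}

\section{Proof of Proposition \ref{prop:frac}} \label{app:frac}

\begin{proof}
Fix $j$ and omit the superscript.
Since $\dot\bmm=\bmm\bA$ and $\dot u=\bmm\blam^T$, the fractions $\bp=\bmm/u$ satisfy
\begin{equation}\label{eq:rep}
\dot p_k=(\bp\bV)_k+p_k\,(\lambda_k-\bp\blam^T),\qquad k=1,\dots,K .
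\end{equation}

(1) Let $k\ne j$.
At $t=0$ we have $\bp=\be_j$ and $p_k=0$, so \eqref{eq:rep} gives $\dot p_k(0)=\nu_{jk}$.

(2)(i) For $k=j$, the last term of \eqref{eq:rep} also vanishes at $t=0$, so $\dot\bp(0)=\be_j\bV$.
For $k\ne j$, differentiating \eqref{eq:rep} and using $p_k(0)=0$ gives
\begin{equation}\label{eq:curv}
\ddot p_k(0)=(\bV^2)_{jk}+\nu_{jk}(\lambda_k-\lambda_j).
\end{equation}
This determines $\lambda_k-\lambda_j$ whenever $\nu_{jk}>0$.
By irreducibility, a path of such switches leads from type $1$ to any type $i$.
Summing along it gives $\lambda_i-\lambda_1$.

(2)(ii) As $t\to\infty$, the right side of \eqref{eq:rep} converges by \eqref{eq:equil}.
Its limit is zero because $p_k$ is bounded.
Thus
\[
\lambda_k-\bgam\blam^T=-(\bgam\bV)_k/\overline\gamma_k,\qquad k=1,\dots,K,
\]
and subtracting the case $k=1$ gives $\lambda_k-\lambda_1$.

(3) By \eqref{eq:defs}, Lemma \ref{lem:one} and $u(0)=1$,
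\[
\dot\bS(0)=\lim_{t\downarrow0}\bS(t)/t=\bQ(0)^T\bG_j\bQ(0).
\]
The map $\bz\mapsto\bz\bQ(0)=\bz-(\bz\one^T)\be_j$ sends $\be_j$ to $\zero$ and fixes each $\be_k-\be_j$.
Hence $\dot\bS(0)=\bH_j$, which involves only the rates $\nu_{jk}$.
\end{proof}

\begin{remark*}
The $(j,k)$ entry of $\bH_j$ is $-\nu_{jk}$ for $k\ne j$, so $\dot\bS^{(j)}(0)$ also determines these rates.
In Appendix E of the arXiv version of \cite{GFL}, the coordinate form of \eqref{eq:curv} has $\nu_{ij}$ and $\nu_{im}$ in place of $\nu_{ji}$ and $\nu_{mi}$.
These misprints do not affect the conclusion there.
\end{remark*}

\section{Central limit theorems} \label{app:CLT}

For completeness, we also prove Propositions 3 and 4 of \cite{GFL}.
The convergence arguments are those of \cite{YY,GFL}, written in vector form.
For the covariance formula, we combine Lemma \ref{lem:one} with the classical second moment recursion for branching processes \cite[Chapter II]{harris}.

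Fix $t\ge0$ and a probability vector $\bal$.
Let $\bZ_N$ be the vector of cell numbers at time $t$, starting from $\lfloor N\alpha_j\rfloor$ cells of each type $j$.
Let $\bDel_N:=\bZ_N/(\bZ_N\one^T)$, defined arbitrarily if $\bZ_N=\zero$.
Set $\bmm^\bal:=\sum_j\alpha_j\bmm^{(j)}(t)$ and $\bSig^\bal:=\sum_j\alpha_j\bSig^{(j)}(t)$, and define $u^\bal,\bp^\bal,\bQ^\bal,\bS^\bal$ from these by \eqref{eq:defs}.
Let $\bC$ be any matrix with $K$ rows.

\subsection{Cell number data}

\begin{proposition}\label{prop:CLTnum}
As $N\to\infty$,
$N^{-1/2}(\bZ_N-N\bmm^\bal)\,\bC\stackrel{d}{\to}\mathcal N(\zero,\bC^T\bSig^\bal\bC)$.
Moreover, with $\odot$ denoting the entrywise product,
\begin{align*}
\bSig^{(j)}(t)&=2\int_0^t\bM(t-\tau)^T\diag\big(\mathbf b\odot\bmm^{(j)}(\tau)\big)\bM(t-\tau)\,d\tau\\
&\quad+\diag\big(\bmm^{(j)}(t)\big)-\bmm^{(j)}(t)^T\bmm^{(j)}(t).
\end{align*}
\end{proposition}

\begin{proof}
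The vector $\bZ_N$ is a sum of $K$ independent blocks, the $j$-th being a sum of $\lfloor N\alpha_j\rfloor$ independent copies of $\bZ^{(j)}(t)$.
Rounding changes the mean by $O(1)$, so the limit follows from the multivariate central limit theorem applied to each block.

The cells alive at time $s$ have independent families.
Conditioning on them gives
\begin{equation}\label{eq:rec}
\bSig^{(j)}(s+h)=\bM(h)^T\bSig^{(j)}(s)\bM(h)+\sum_i m^{(j)}_i(s)\,\bSig^{(i)}(h).
\end{equation}
Iterate this $n$ times with $h=t/n$, starting from $\bSig^{(j)}(0)=\zero$.
By Lemma \ref{lem:one},
\[
\bSig^{(j)}(t)=h\sum_{r=1}^n\bM(t-rh)^T\Big(\sum_i m^{(j)}_i(rh-h)\,\bG_i\Big)\bM(t-rh)+O(1/n).
\]
Letting $n\to\infty$ yields
\begin{equation}\label{eq:int}
\bSig^{(j)}(t)=\int_0^t\bM(t-\tau)^T\Big(\sum_i m^{(j)}_i(\tau)\,\bG_i\Big)\bM(t-\tau)\,d\tau .
\end{equation}

Now let $\bD^{(j)}(t):=\E f(\bZ^{(j)}(t))$ with $f(\bz)=\bz^T\bz-\diag(\bz)$, which counts ordered pairs of distinct cells by type.
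A pair at time $s+h$ descends either from two distinct cells at time $s$ or from a single one.
So the matrices $\bD^{(j)}$ also satisfy \eqref{eq:rec}, and $\bD^{(j)}(0)=\zero$.
Since $f$ vanishes at $\zero$ and at every $\be_k$, Lemma \ref{lem:one} gives $\bD^{(i)}(h)=2hb_i\be_i^T\be_i+O(h^2)$.
Thus $\bD^{(j)}(t)$ equals the right side of \eqref{eq:int} with $2b_i\be_i^T\be_i$ in place of $\bG_i$.
The stated formula follows from $\bSig=\bD+\diag(\bmm)-\bmm^T\bmm$.
\end{proof}

\subsection{Cell fraction data}

\begin{proposition}
As $N\to\infty$,
$N^{1/2}(\bDel_N-\bp^\bal)\,\bC\stackrel{d}{\to}\mathcal N(\zero,\bC^T\bS^\bal\bC)$.
The vector $\bp^\bal$ depends on the model parameters only through the switching rates and $\blam^{[-1]}$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:CLTnum}, $\bZ_N\one^T/N\to u^\bal>0$ in probability.
In particular, $\bZ_N\ne\zero$ with probability tending to one.
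On that event, since $\bmm^\bal\bQ^\bal=\zero$,
\[
N^{1/2}(\bDel_N-\bp^\bal)=\frac{N}{\bZ_N\one^T}\;N^{-1/2}(\bZ_N-N\bmm^\bal)\,\bQ^\bal .
\]
Proposition \ref{prop:CLTnum} and Slutsky's theorem give the limit.
Replacing $\bA$ by $\bA-\lambda_1\bI$ multiplies $\bmm^\bal$ by $e^{-\lambda_1t}$ and so leaves $\bp^\bal$ unchanged, which proves the last claim.
\end{proof}

\section{Proof of Proposition \ref{prop:rest}} \label{app:rest}

The idea is that cell fraction data reveal the variance of the $k$-th coordinate, $k\ne j$, of the classical martingale $\bZ^{(j)}(t)\exp(-t\bA)$ \cite{AN,janson}.
This variance is the function $F$ below.

\begin{proof}
In both parts, $\bV$ and $\blam^{[-1]}$ are known, by assumption in (1) and by Proposition \ref{prop:frac} in (2).
Fix $k$, and choose $j\ne k$ with $\nu_{jk}>0$.
The matrix $\bA-\lambda_k\bI$ is known, and hence so are the row vector and column vector
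\[
\bx(t):=\be_j\exp\big(t(\bA-\lambda_k\bI)\big)=e^{-\lambda_kt}\bmm^{(j)}(t),\qquad
\by(t):=\exp\big(-t(\bA-\lambda_k\bI)\big)\be_k^T .
\]
Since $\bx\by=\be_j\be_k^T=0$, we have $\bQ^{(j)}\by=\by$.
Therefore
\[
F(t):=(\bx\one^T)^2\,\by^T\bS^{(j)}\by=e^{-2\lambda_kt}\,\by^T\bSig^{(j)}\by .
\]
Insert \eqref{eq:int} and use $e^{-\lambda_kt}\bM(t-\tau)\by(t)=e^{-\lambda_k\tau}\by(\tau)$.
This gives
\begin{equation}\label{eq:F}
F(t)=\int_0^te^{-\lambda_k\tau}\big(\varphi(\tau)+\psi(\tau)\big)\,d\tau,
\end{equation}
where
\[
\varphi:=\sum_i(b_i+d_i)\,x_iy_i^2,\qquad
\psi:=\sum_i\sum_{\ell\ne i}\nu_{i\ell}\,x_i(y_\ell-y_i)^2 .
\]
Both functions are nonnegative for $t\ge0$, and $\psi$ is known.

(1) As $t\downarrow0$, we have $x_k=\nu_{jk}t+O(t^2)$, $y_k=1+O(t)$, and $y_i=O(t)$ for $i\ne k$.
Hence $\varphi(t)=(b_k+d_k)\nu_{jk}t+O(t^2)$.
Also $\psi(0)=\nu_{jk}$, so
\[
\ddot F(0)=(b_k+d_k-\lambda_k)\nu_{jk}+\dot\psi(0)=2d_k\nu_{jk}+\dot\psi(0).
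\]
By the definition of $F$, the left side can be computed from $\bx$, $\by$, $\bS^{(j)}(0)=\zero$, $\dot\bS^{(j)}(0)=\bH_j$ and $\ddot\bS^{(j)}(0)$.
This determines $d_k$.

(2) The function $F$ is known on $[0,\varepsilon)$ and real analytic by \eqref{eq:F}, so it is determined for all $t\ge0$.
We claim that for large $t$, $\psi$ is positive and $\varphi/\psi$ is bounded.
Granting this, \eqref{eq:F} gives
\[
\lambda_k=-\lim_{t\to\infty}\frac1t\log\frac{\dot F(t)}{\psi(t)},
\]
and then $b_k=\lambda_k+d_k$ is determined by part (1).

The claim follows from the usual path argument for Poincar\'e inequalities.
Let $\delta:=\max_iy_i-\min_iy_i$.
Since $\bx$ is nonnegative and nonzero, $\bx\by=0$ forces $\min_iy_i\le0\le\max_iy_i$.
As $\by\ne\zero$, we get $0<\max_i|y_i|\le\delta$.
By irreducibility, a path of fewer than $K$ switches of positive rate leads from a type maximizing $y_i$ to a type minimizing it.
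Some step $i\to\ell$ of this path has $|y_\ell-y_i|\ge\delta/K$.
Writing $\nu_*$ for the smallest positive switching rate, we obtain
\[
\psi\ge\nu_*K^{-2}\delta^2\,(\bx\one^T)\min_ip^{(j)}_i,\qquad
\varphi\le\delta^2\,(\bx\one^T)\max_i(b_i+d_i).
\]
By \eqref{eq:equil}, $\min_ip_i^{(j)}(t)$ has a positive limit, which proves the claim.
\end{proof}

\end{document}
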